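# Worst-Case Convergence Rate of Simultaneous Perturbation Stochastic Approximation for Noisy Nondifferentiable Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the worst-case error of simultaneous perturbation stochastic approximation (SPSA) over Lipschitz convex functions on a cube of fixed dimension at least two. The perturbation components are i.i.d., symmetric, and bounded away from zero and infinity. The observation noises are conditionally independent and sub-Gaussian, with a Lipschitz variance bounded away from zero. With constant step size $\alpha$ and difference width $c$, the average of $n$ iterates has worst-case error of exact order $\min\{1,\,1/(n\alpha)+\alpha/c^2+c^6/\alpha^2\}$. The best choice gives $n^{-1/5}$. No deterministic choice of step sizes, nonincreasing widths, and nonnegative averaging weights improves this order. For Bernoulli perturbations and power-law gains with $c_k^3/\alpha_k\to\infty$, we also show that SPSA on a convex function of $3m$ variables can follow the projected flow of any $C^2$ vector field in $m$ variables, slowed by a constant factor.**

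***Index Terms*—Convex analysis, Fisher information, rate of convergence, simultaneous perturbation stochastic approximation (SPSA).**

## I. Introduction

Spall's SPSA algorithm [13] is a variant of the Kiefer–Wolfowitz method [8] that takes two noisy measurements per iteration in any dimension. For smooth objective functions its rate of convergence is known [13]. That theory guides the choice of gains and identifies the Bernoulli law as the best perturbation distribution [12].

He, Fu, and Marcus [6], motivated by capacity allocation, asked whether SPSA also works for nondifferentiable convex functions. They state a convergence theorem, obtained by comparing the difference quotient with a subgradient. However, the comparison in [6, Lemma 1] is not uniform in the iterate, and the subgradient it produces depends on the current perturbation. We do not use their theorem, and Section V shows that it fails for some admissible gains. We know of no rate of convergence for the algorithm in this setting.

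Other work avoids the difficulty by changing the method. Perturbations drawn from a ball or a sphere give unbiased gradients of a smoothed objective [3], [5], and lead to an error $O(n^{-1/4})$ after $n$ iterations. Methods of a different kind reach $n^{-1/2}$ up to logarithms [1]. Hu *et al.* [7] prove lower bounds for abstract biased gradient oracles, in which an adversary chooses the bias. These results do not determine the behavior of SPSA, whose mean update need not be the gradient of any function (see, e.g., [11]).

To state our results, let $H=[0,1]^r$, let $\mathcal F$ be the set of convex $1$-Lipschitz functions on $R^r$, and let $f^*=\min_H f$. From a given $\theta_0\in H$, the algorithm is

$$\theta_{k+1}=\Pi_H\Big(\theta_k-\alpha_k[\Delta_k^{-1}]\frac{F_k^+-F_k^-}{2c_k}\Big),\qquad F_k^\pm=f(\theta_k\pm c_k\Delta_k)+\phi_k^\pm .\tag{1}$$

Here $\Pi_H$ is the projection onto $H$, $[\Delta_k^{-1}]$ is the vector of reciprocals of the components of $\Delta_k$, and $\phi_k^\pm$ are observation noises. Let $\bar\theta_n=n^{-1}\sum_{k<n}\theta_k$. For $r\ge2$ and constant gains, under conditions A.1)–A.2) below, we prove

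$$\sup_{f\in\mathcal F}\big(Ef(\bar\theta_n)-f^*\big)\asymp\min\Big\{1,\ \frac1{n\alpha}+\frac{\alpha}{c^2}+\frac{c^6}{\alpha^2}\Big\}.\tag{2}$$

The choice $\alpha=n^{-4/5}$, $c=n^{-3/10}$ gives $n^{-1/5}$. This order is optimal among all deterministic step sizes, nonincreasing widths, and convex averaging weights. Thus every perturbation law satisfying A.1) is polynomially slower in the worst case than spherical smoothing.

The last term in (2) decreases as $\alpha$ increases. The bias is of order one near a kink, but the observation noise keeps the iterates there for only a fraction $c^3/\alpha$ of the time. This fact alone would give the rate $n^{-1/6}$. Our main step is to show that the biases on the two sides of the kinks cancel to first order, for every convex function. To do so, we bound a Fisher information of the occupation measure of the iterates. The idea of testing a Fokker–Planck equation against the logarithm of its solution comes from Bogachev and Röckner [4], and a time-averaged version for Langevin algorithms appears in [2].

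## II. Mean Field and Reformulation of the SPSA Algorithm

The gains $\alpha_k,c_k$ are positive and deterministic. Throughout, the following conditions hold for some constant $d\ge1$.

A.1) The components of $\Delta_k$ are independent of each other and of the past. They have a common symmetric law, with $1/d\le|\Delta_{k,i}|\le d$.

A.2) Given the past and $\Delta_k$, the noises $\phi_k^\pm$ are independent and centered, satisfy $E\exp((\phi_k^\pm)^2/d^2)\le2$, and have variances $\sigma^2(\theta_k\pm c_k\Delta_k)$. The function $\sigma^2(\cdot)$ is $d$-Lipschitz with values in $[1/d,d]$.

The noise law may depend on $f$, and both our upper and lower bounds hold for every such law. Except in Section V, the constant $C$ and those implied by $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $r$ and $d$. We write $E_k$ for expectation given the past up to $\theta_k$, and $B(\theta,h)$ for a closed ball.

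Write (1) as $\theta_{k+1}=\theta_k+\zeta_k-\nu_k$, where $\zeta_k$ is the unprojected step and $\nu_k$ is an outer normal to $H$ at $\theta_{k+1}$. Then $E_k\zeta_k=-\alpha_kg(\theta_k)$, where, with $c=c_k$,

$$g_i(x)=E\,\frac{f(x+c\Delta)-f(x-c\Delta)}{2c\Delta_i}.\tag{3}$$

We measure the proximity of $\theta\in H$ to kinks and to the boundary by

$$\omega_h(\theta)=\operatorname{diam}\bigcup_{x\in B(\theta,h)}\partial f(x)+\mathbf 1\{\operatorname{dist}(\theta,\partial H)\le h\}\le3 .\tag{4}$$

Put $d_0=d\sqrt r+1$.

*Lemma 1:* We have $|g_i|\le1$, and there are Lipschitz functions $\psi_i\ge0$ such that $g_i=\partial_i(f+\psi_i)$ almost everywhere. Suppose $B(x,d_0c)\subset B(\theta,h)$, and let $\xi$ be a subgradient of $f$ at a point of $B(\theta,h)$. Then

$$|g(x)-\xi|\lesssim\omega_h(\theta),\qquad \psi_i(x)\lesssim c\,\omega_h(\theta),$$

and $g$ has Lipschitz constant $O(\omega_h(\theta)/c)$ near $x$.

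*Proof:* In the second term of (3), reverse the signs of all components of $\Delta$ except the $i$th. By A.1), the expectation is unchanged. Hence $g_i$ is an average of difference quotients in the $i$th coordinate, so $|g_i|\le1$. Moreover, $g_i=\partial_iEf(\cdot+cU^i)$, where $U^i$ is $\Delta$ with its $i$th component multiplied by an independent uniform variable on $[-1,1]$. Jensen's inequality gives $\psi_i:=Ef(\cdot+cU^i)-f\ge0$.

Subtracting the linear function with gradient $\xi$ from $f$ subtracts $\xi$ from $g$ and leaves $\psi_i$ unchanged. The resulting function is $\omega_h(\theta)$-Lipschitz on $B(\theta,h)$, which gives the three estimates. □

Let $a(\theta)=\sigma^2(\theta)E[\Delta_1^{-2}]/4$. This function is Lipschitz, and $a\asymp1$. When $c_k\le2d$, A.1)–A.2) give

$$|\zeta_k|\lesssim\frac{\alpha_k}{c_k}(1+|\phi_k^+|+|\phi_k^-|),\qquad E_k\zeta_k\zeta_k^T=\frac{2\alpha_k^2}{c_k^2}\big(a(\theta_k)I+O(c_k)\big).\tag{5}$$

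For $x\in H$ we have $\nu_k\cdot(\theta_{k+1}-x)\ge\operatorname{dist}(x,\partial H)|\nu_k|$. Expanding $|\theta_k+\zeta_k-x|^2$ in two ways therefore yields, again for $c_k\le 2d$,

$$\begin{aligned}E_k|\theta_{k+1}-x|^2&+2\operatorname{dist}(x,\partial H)E_k|\nu_k|+2\alpha_kg(\theta_k)\cdot(\theta_k-x)\\&\le|\theta_k-x|^2+C\alpha_k^2/c_k^2 .\end{aligned}\tag{6}$$

## III. Occupation Measure of the Constrained Algorithm

In this section, the gains are constant. Define

$$T=n\alpha,\qquad w=\alpha/c^2,\qquad \kappa=c/w=c^3/\alpha,\qquad s=\alpha/c .$$

Thus $s=wc$ is the typical step length, $s^2=\alpha w$, and the sum in (2) is $1/T+w+\kappa^2$. We use two conditions, both of which are removed in Proposition 1.

B.1) $1/T$, $w$, and $\kappa$ are below a sufficiently small constant depending on $r$ and $d$.

B.2) $w\le\kappa$.

Let $\mu$ be the average of the laws of $\theta_0,\dots,\theta_{n-1}$, and let $\theta^*$ minimize $f$ on $H$. Sum (6), first with $x$ the center of $H$ and then with $x=\theta^*$. Under B.1), this gives

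$$\frac1n\sum_{k<n}E|\nu_k|\lesssim\alpha,\qquad\int g(\theta)\cdot(\theta-\theta^*)\,d\mu\le C\Big(\frac1T+w\Big).\tag{7}$$

The next lemma is a discrete form of the local time bound given by Tanaka's formula. Let $Z$ be a standard Gaussian vector in $R^r$.

*Lemma 2:* Under B.1), $\int\omega_h\,d\mu\lesssim h/w+w$ for all $h\ge c$.

*Proof:* Let $G$ be convex and $1$-Lipschitz, and put $G_h(\theta)=EG(\theta+hZ)$. We claim that

$$\operatorname{diam}\bigcup_{x\in B(\theta,h)}\partial G(x)\lesssim h\operatorname{tr}\nabla^2G_h(\theta).\tag{8}$$

To see this, subtract a supporting affine function so that $G\ge G(\theta)=0$. Gaussian integration by parts and convexity give

$$h\operatorname{tr}\nabla^2G_h(\theta)=E[Z\cdot\nabla G(\theta+hZ)]\ge h^{-1}EG(\theta+hZ).$$

By Jensen's inequality on balls of radius $h$, $\max_{B(\theta,2h)}G\lesssim EG(\theta+hZ)$. Every subgradient on $B(\theta,h)$ has norm at most $h^{-1}\max_{B(\theta,2h)}G$. This proves (8).

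For the original $G$, the function $G_h$ is convex and $1$-Lipschitz, with $|\nabla^3G_h|\lesssim h^{-2}$. Since $c=\kappa w$ is small, (5) gives

$$E_kG_h(\theta_{k+1})-G_h(\theta_k)\ge C^{-1}\alpha w\operatorname{tr}\nabla^2G_h(\theta_k)-C\alpha-E_k|\nu_k|-Cs^3/h^2 .$$

Summing and using (7), we find that the right side of (8) has $\mu$-integral $O(h/w+s/h)$, and $s/h\le w$. Apply this to $G=f$, and to $G=|x_i|$ and $G=|x_i-1|$ for each $i$. □

We now smooth $\mu$ in a way that respects the boundary. Let $\mathcal R:R^r\to H$ replace each coordinate by its distance to the even integers. This map is $1$-Lipschitz and fixes $H$. Define a function $p_\ell$ on $H$ by

$$\int_Hu\,p_\ell\,dx=\int Eu(\mathcal R(\theta+\ell Z))\,a(\theta)\,d\mu(\theta)$$

for bounded $u$. By the method of images, $p_\ell$ is smooth, has zero normal derivative on the faces of $H$, and satisfies $\partial_\ell p_\ell=\ell\operatorname{tr}\nabla^2p_\ell$. Thus, for any fixed Lipschitz $u$,

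$$\frac d{d\ell}\int_Hu\,p_\ell=-\ell\int_H\nabla u\cdot\nabla p_\ell .\tag{9}$$

Put $\Omega=c+\omega_{d_0c}$. Under B.1)–B.2), Lemma 2 gives

$$\int E\,\omega_{c(d_0+|Z|)}\,d\mu\lesssim\kappa,\qquad\int_H\Omega\,p_\ell\lesssim\kappa\quad(\ell\le c).\tag{10}$$

The following lemma controls the gradient of $p_\ell$ on the small set where the bias is large.

*Lemma 3:* Assume B.1)–B.2). For $w^2\le\ell\le c$,

$$\int_H\Omega\,|\nabla p_\ell|\lesssim\frac{\sqrt\kappa}{w}\,\eta_\ell,\qquad\eta_\ell:=\sqrt\kappa+\frac1{\sqrt T}+\frac c\ell\sqrt{\frac w\kappa}+\frac{c^2}{\ell^2}\,\frac w\kappa .$$

*Proof:* See the Appendix. □

## IV. Rate of Convergence of the SPSA Algorithm

*Proposition 1:* Assume A.1)–A.2). For all $f\in\mathcal F$, $\theta_0\in H$, $n\ge1$, and constant gains $\alpha,c$,

$$Ef(\bar\theta_n)-f^*\le\frac1n\sum_{k<n}\big(Ef(\theta_k)-f^*\big)\lesssim\min\Big\{1,\ \frac1{n\alpha}+\frac\alpha{c^2}+\frac{c^6}{\alpha^2}\Big\}.$$

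*Proof:* The first inequality is convexity. Since $f-f^*\le\sqrt r$ on $H$, we may assume B.1). Lemma 1 gives

$$f(\theta)-f^*\le g(\theta)\cdot(\theta-\theta^*)+C\omega_{d_0c}(\theta).$$

If $\kappa<w$, the result follows from (7) and Lemma 2. So we may also assume B.2).

Let $\Gamma(x)=g(x)\cdot(x-\theta^*)/a(x)$. By Lemma 1, $|\nabla\Gamma|\lesssim\Omega/c$ almost everywhere. Lemmas 1 and 2 give

$$\Big|\int_H\Gamma p_{w^2}-\int\Gamma a\,d\mu\Big|\lesssim w^2E\Big[|Z|\int\Big(1+\frac{\omega_{c(d_0+|Z|)}}c\Big)d\mu\Big]\lesssim w .$$

By (9) and Lemma 3,

$$\Big|\int_H\Gamma p_c-\int_H\Gamma p_{w^2}\Big|\lesssim\frac{\sqrt\kappa}{cw}\int_{w^2}^c\ell\,\eta_\ell\,d\ell\lesssim\kappa^{3/2}\eta_c .$$

In the last step we used $c/w^2=\kappa/w$ and $(w/\kappa)\log(\kappa/w)\lesssim\sqrt{w/\kappa}$. Together with (7), these estimates yield

$$\int_H\Gamma p_c\le C\big(1/T+w+\kappa^{3/2}\eta_c\big).\tag{11}$$

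On the other hand, Lemma 1 and convexity give

$$\int_H\Gamma p_c\ge\int_H(f-f^*)\frac{p_c}a+\sum_i\int_H\partial_i\psi_i\,(x_i-\theta_i^*)\frac{p_c}a .$$

The first term is at least $\int(f-f^*)d\mu-Cc$, because $(f-f^*)/a$ is Lipschitz on $H$. Integrate the $i$th term of the sum by parts in $x_i$. The boundary terms are nonnegative, since $\psi_i\ge0$ and $0\le\theta_i^*\le1$. By Lemma 1, (10), and Lemma 3, the interior term is at least

$$-Cc\int_H\Omega\,(p_c+|\nabla p_c|)\ge-C(c\kappa+\kappa^{3/2}\eta_c).$$

Finally, $c\le w$ and

$$\kappa^{3/2}\eta_c\lesssim\kappa^2+\kappa T^{-1/2}+\kappa\sqrt w\lesssim\kappa^2+1/T+w .$$

Comparison with (11) completes the proof. □

The horizon need not be known in advance. Use the gains $2^{-4j/5}$ and $2^{-3j/10}$ for $2^j\le k<2^{j+1}$. By Proposition 1, the average over the $j$th block has expected error $O(2^{-j/5})$. This is summable, so the errors of the block averages tend to zero w.p. 1.

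For the lower bounds, let $r\ge2$ and allow the gains to vary. Call $(f,L)$ a *test* if $f\in\mathcal F$, $L$ is affine, and $0\le L\le f-f^*$ on $H$. If $\hat\theta=\sum_k\lambda_k\theta_k$ is a convex combination with deterministic weights, then

$$Ef(\hat\theta)-f^*\ge\sum_k\lambda_kEL(\theta_k),\tag{12}$$

and every term is nonnegative. Define

$$V(m,k)=\sum_{m\le j<k}\frac{\alpha_j^2}{c_j^2},\qquad T(m,k)=\sum_{m\le j<k}\alpha_j\mathbf 1\{c_j\le2d\}.$$

The first test is a narrow oblique valley, along which the bias drives the iterates uphill.

*Lemma 4:* There is a constant $b\in(0,1/2]$ with the following property. For each $h>0$ and $\varepsilon\in(0,1/4]$, there is a test such that $EL(\theta_k)\ge\varepsilon/4$ whenever, for some $m<k$ and $c\le2d$, we have $c_j\le c$ for $m\le j<k$ and

$$\begin{gathered}D:=\sum_{m\le j<k}\frac{\alpha_jc_j^2}{h^2}\ge\frac1b,\qquad V(m,k)\le b,\qquad\varepsilon T(m,k)\le b,\\ \frac{c^2}{h^2}\Big(D+\frac{V(m,k)}h\Big)\le b .\end{gathered}\tag{13}$$

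*Proof:* Let $y=(3x_2-x_1)/2$ and $z=(3x_1+x_2)/2$, so that $\nabla y\perp\nabla z$. Fix a smooth convex $\Phi$ such that $\Phi(0)=\Phi'(0)=0$, $|\Phi'|\le1/4$, $\Phi''$ has compact support, and both $\Phi''$ and $\Phi'''$ are positive on $[-1,1]$. Then

$$f=h\Phi(y/h)+\varepsilon z,\qquad L=\varepsilon z$$

form a test with $f^*=0$. At step $j$, Taylor's formula gives

$$g=\Phi'(y/h)\nabla y+\varepsilon\nabla z+\frac{c_j^2}{6h^2}\Phi'''(y/h)\,J+O(c_j^3/h^3),$$

where

$$J_i=E[(\nabla y\cdot\Delta)^3/\Delta_i]=E[\Delta_1^2]\big(3|\nabla y|^2\partial_iy-2(\partial_iy)^3\big).$$

Hence $J\cdot\nabla z=-3E[\Delta_1^2]$. Put $D_j=\alpha_jc_j^2/h^2$. By (13), $c_j/h\le b$, so for small $b$,

$$\begin{aligned}\alpha_j|g-\Phi'(y/h)\nabla y|&\lesssim D_j+\varepsilon\alpha_j,\\-\alpha_j\,g\cdot\nabla z&\ge C^{-1}D_j-CD_j\mathbf 1\{|y|>h\}-C\varepsilon\alpha_j .\end{aligned}\tag{14}$$

The constants here and below do not depend on $b$.

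Apply (6) at the interior point $x=(1/2,1/6,1/2,\dots,1/2)$, where $y=0$. Since $y\,\Phi'(y/h)\ge0$, (13) and (14) give $\sum_{m\le j<k}E|\nu_j|\lesssim D$.

Next, let $W=\sqrt{y^2+h^2}-h$. This function is bounded on $H$, has bounded gradient and Hessian $O(1/h)$, and satisfies $\Phi'(y/h)\nabla y\cdot\nabla W\gtrsim\mathbf 1\{|y|>h\}$. Summing its expected increments gives

$$\sum_{m\le j<k}\alpha_jP(|y(\theta_j)|>h)\lesssim D+V(m,k)/h .\tag{15}$$

Finally, let $U=((1/2-z)_+)^2$. Projection does not increase $U$. Indeed, if one of the first two coordinates exceeds $1$, then $z\ge1/2$ after projection, and otherwise $z$ does not decrease. Also, $\nabla U=-2\sqrt U\,\nabla z$ is Lipschitz, and $U\le2\sqrt U\le1$ on $H$. By (5) and (14),

$$E_jU(\theta_{j+1})\le e^{-D_j/C}U(\theta_j)+C\big(D_j\mathbf 1\{|y(\theta_j)|>h\}+\varepsilon\alpha_j+\alpha_j^2/c_j^2\big).$$

Using (13) and (15), we get $EU(\theta_k)\lesssim e^{-1/(Cb)}+b$. For small $b$, $EU(\theta_k)\le1/16$, and so $Ez(\theta_k)\ge1/4$. □

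The second test applies when the last stretch of iterations with little noise is short.

*Lemma 5:* There are constants $v\in(0,b]$ and $\delta\in(0,1/4]$ with the following property. Let $m(k)$ be the smallest $m\in[0,k]$ with $V(m,k)\le v$. For each $\varepsilon\in(0,\delta]$, there is a test such that $EL(\theta_k)\ge\delta\varepsilon$ whenever $\varepsilon T(m(k),k)\le\delta$.

*Proof:* By reflection, assume $\theta_{0,1}\ge1/2$. Take $f=\varepsilon x_1+(-x_1)_+$ and $L=\varepsilon x_1$. A central difference quotient of $f$ in $x_1$ is at most $\varepsilon$. On $H$ it is at most $0$ if the half-width is at least $2$. Therefore

$$\theta_{j+1,1}\ge\min\{1,\ \theta_{j,1}+e_j-\varepsilon\alpha_j\mathbf 1\{c_j\le2d\}\},\qquad e_j=\frac{\alpha_j(\phi_j^--\phi_j^+)}{2c_j\Delta_{j,1}} .$$

Let $m=m(k)$ and $S_j=\sum_{j\le i<k}e_i$. By Doob's inequality, $\max_{m\le j\le k}|S_j|\le1/4$ with probability at least $1-Cv$. On this event,

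$$\theta_{k,1}\ge\min\{3/4,\ \theta_{m,1}+S_m\}-\delta .$$

If $m=0$, the right side is at least $1/4-\delta$.

If $m\ge1$, put $V'=V(m-1,k)>v$. One more use of the recursion gives, on the same event,

$$\theta_{k,1}\ge\min\{3/4,\ S_{m-1}-2d\varepsilon\sqrt{V'}\}-\delta .$$

The variable $S_{m-1}$ is centered, with $ES_{m-1}^2\asymp V'$ and, by Burkholder's inequality, $ES_{m-1}^4\lesssim V'^2$. Hölder's inequality gives $E(S_{m-1})_+=E|S_{m-1}|/2\gtrsim\sqrt{V'}$. By the Paley–Zygmund inequality, $P(S_{m-1}\ge b'\sqrt{V'})\ge b'$ for a constant $b'>0$ independent of $v$.

Choose $v$ with $Cv\le b'/2$, and then choose $\delta$ small. Since $\theta_{k,1}\ge0$ always, $E\theta_{k,1}\ge\delta$ in both cases. □

*Proposition 2:* Assume A.1)–A.2) and $r\ge2$. Then (2) holds for all $\theta_0\in H$, $n\ge1$, and constant gains $\alpha,c$.

*Proof:* Only the lower bound remains. If $c>2d$, Lemma 5 with $\varepsilon=\delta$ gives an error of order one. Otherwise, $T(m(k),k)\le\min\{T,1/w\}$ for all $k\le n$. Lemma 5 and (12) then give the lower bound $C^{-1}\min\{1,1/T+w\}$.

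Let $\bar\kappa=\min\{1,\kappa\}$. It remains to treat $\bar\kappa^2\ge K(1/T+w)$, where $K$ is a large constant. Put

$$h=M\max\{c,w\}=Mc/\bar\kappa,\qquad\tau=M^2/(b\bar\kappa^2),\qquad\varepsilon=b/(2\tau).$$

Choose $M$ large and then $K$ large. We have $\alpha=wc^2\le\tau$ and $T\ge4\tau$. So each $k\ge n/2$ admits an $m$ with $\tau\le T(m,k)\le2\tau$. For this $m$,

$$\frac1b\le D\le\frac2b,\qquad V(m,k)\le\frac{2M^2}{bK},\qquad\frac{c^2}{h^2}\Big(D+\frac{V(m,k)}h\Big)=D\Big(\frac{c^2}{h^2}+\frac wh\Big)\le\frac4{bM}.$$

Thus (13) holds. Lemma 4 and (12) give an error of order at least $\varepsilon\asymp\bar\kappa^2$. □

*Proposition 3:* Assume A.1)–A.2) and $r\ge2$. Let the step sizes $\alpha_k$ be arbitrary, let the widths $c_k$ be nonincreasing, and let $\hat\theta=\sum_{k=0}^n\lambda_k\theta_k$ be a convex combination. The gains and weights are deterministic and may depend on $n$. Then, for every $\theta_0\in H$,

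$$\sup_{f\in\mathcal F}\big(Ef(\hat\theta)-f^*\big)\gtrsim n^{-1/5}.$$

*Proof:* Let $c^{(i)}=2d\cdot8^{-i}$, and let $N$ be the first index with $c^{(N)}\le n^{-3/10}$. Then $n^{1/5}\le4^N\lesssim n^{1/5}$. Step $j$ belongs to *class* $i<N$ if $c^{(i+1)}<c_j\le c^{(i)}$, and to class $N$ if $c_j\le c^{(N)}$. By monotonicity, the classes are consecutive intervals of steps. The *level* of an index $k$ is the class of step $k-1$, or $0$ if $k=0$ or $c_{k-1}>2d$.

Let $M$ be a large constant, and put $K=16M^2/b$ and $\varepsilon_l=\min\{\delta,b\}/(2K4^l)$. Fix $k$ of level $l$. Call class $i$ *long* if its step sizes with $j<k$ sum to more than $K4^i$. If there is no long class, then $T(0,k)\le2K4^l$, and Lemma 5 applies with $\varepsilon_l$.

Otherwise, let $i\le l$ be the last long class, and let $\tau$ be the sum of its step sizes over $m(k)\le j<k$. If $\tau\le K4^i$, this range omits part of class $i$, and hence all earlier classes. Then $T(m(k),k)\le2K4^l$, and Lemma 5 applies again.

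Suppose $\tau>K4^i$. Then $i<N$, because for $i=N$ the Cauchy–Schwarz inequality would give $\tau\le c^{(N)}\sqrt{nv}\le n^{1/5}$. Each step counted in $\tau$ has $\alpha_j\le c_j\le2d\le K$. So there is an $m\ge m(k)$ in class $i$ such that the step sizes of that class in $[m,k)$ sum to between $K4^i$ and $2K4^i$. Take $h=M4^{-i}$ and $c=c^{(i)}$. Since the later classes are not long, summing geometric series gives

$$T(m,k)\le2K4^l,\qquad\frac1b\le\frac{Kd^2}{16M^2}\le D\le\frac{9Kd^2}{M^2}=\frac{144d^2}b .$$

Also $V(m,k)\le v\le b$, and for large $M$,

$$\frac{c^2}{h^2}\Big(D+\frac{V(m,k)}h\Big)\le\frac{4d^2}{M^2}\Big(\frac{144d^2}b+\frac1M\Big)\le b .$$

Thus Lemma 4 applies with this $h$ and $\varepsilon_l$.

For a given level $l$, the index $i$ takes at most two values. It is either $l$ or the last long class below $l$, and the latter does not depend on $k$. So there are at most three tests per level, and every $k$ of level $l$ satisfies $EL(\theta_k)\gtrsim4^{-l}$ for one of them.

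Let $\mathcal E$ be the supremum in the statement. By (12), the total weight of level $l$ is $O(4^l\mathcal E)$. Summing over $l\le N$ gives $1\lesssim n^{1/5}\mathcal E$. □

Propositions 1–3 also hold for the two-sided finite-difference algorithm with $2r$ conditionally independent measurements per iteration. In Lemma 1, take $U^i$ uniform on the segment between the $i$th unit vector and its negative. In (5), take $a=\sigma^2/4$. In Lemma 4, $J_i=(\partial_iy)^3$ and $J\cdot\nabla z=3/2$, so replace $\Phi(t)$ by $\Phi(-t)$. The other steps are the same.

## V. Limit Dynamics for Slowly Decreasing Widths

Formula (2) gives no uniform convergence unless $c^3/\alpha$ is small. When this ratio tends to infinity, a single convex function can produce arbitrary dynamics. Put $t_k=\sum_{j<k}\alpha_j$.

*Proposition 4:* Let $r=3m$, let the perturbations be Bernoulli $\pm1$, and assume A.2). Let $\alpha_k=\alpha_0(k+1)^{-\beta}$ and $c_k=c_0(k+1)^{-\gamma}$, with $0<3\gamma<\beta\le1$. For each $C^2$ vector field $X$ on $R^m$ and all small $\varepsilon>0$, there is a convex Lipschitz $f$ such that the first $m$ coordinates $x_k$ of $\theta_k$ satisfy, for every $T>0$,

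$$\lim_{i\to\infty}\ \max_{j:\,0\le t_j-t_i\le T}|x_j-\xi^i(t_j-t_i)|=0\quad\text{w.p. 1}.$$

Here $\xi^i$ solves $\dot\xi\in\varepsilon X(\xi)-\mathcal N(\xi)$ with $\xi(0)=x_i$, and $\mathcal N$ is the normal cone of $[0,1]^m$.

*Proof:* Write $\theta=(x,y^+,y^-)$. For a small $\rho>0$ and $1\le l\le m$, define

$$\Lambda_l^\pm(x)=\frac12+\rho^3|x|^2\mp\frac12\Big((1+2m)\rho x_l+\frac{\varepsilon}{\rho^2}X_l(x)\Big),\qquad u_l^\pm=y_l^\pm-\Lambda_l^\pm(x),$$

$$f=f_0+\frac12\sum_{l,\pm}|u_l^\pm|,\qquad f_0=\frac\rho2|\rho x+y^+-y^-|^2+m\rho^3|x|^2 .$$

For $\varepsilon$ small relative to $\rho^5$, each $\Lambda_l^\pm$ is convex on $[-1,2]^m$, and both $\Lambda_l^\pm-1/2$ and $\nabla\Lambda_l^\pm$ are $O(\rho)$ there. The identity

$$m\rho^3|x|^2+\frac12\sum_{l,\pm}|u_l^\pm|=\sum_{l,\pm}\Big(\max\{y_l^\pm,\Lambda_l^\pm(x)\}-\frac{y_l^\pm}2\Big)-\frac m2$$

shows that $f$ is convex on $[-1,2]^r$. Extend it to a convex Lipschitz function on $R^r$.

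The mean field of the quadratic $f_0$ is $\nabla f_0=O(\rho)$. When all $u_l^\pm$ vanish, $\nabla_xf_0=-\varepsilon X(x)$. Now consider one of the terms $u=y-\Lambda(x)$, and let $\Delta_y$ be the perturbation of that coordinate $y$. Then

$$\frac{|u(\theta+c\Delta)|-|u(\theta-c\Delta)|}{2c}=\Delta_y\operatorname{sign}(u)\min\Big\{\frac{|u|}c,\ |\Delta_y-\nabla\Lambda\cdot\Delta_x|\Big\}+O(c).$$

The second entry of the minimum is $1+O(\rho)$. For small $\rho$ and $c$, this has two consequences.

1. If $|u|>c/4$, then $\operatorname{sign}(u)\,g_y\ge1/10$.
2. If all $|u_l^\pm|\le c/2$, then $g_x=-\varepsilon X(x)+O(c)$.

Let $e_k=\zeta_k-E_k\zeta_k$ and $\tau=t_j-t_i$. The martingale sum $\sum_{i\le k<j}e_k$ is sub-Gaussian with variance parameter $O(\tau\alpha_i/c_i^2)$. Its norm therefore exceeds $\eta(c_i+\tau)$ with probability at most $C\exp(-\eta^2c_i^3/(C\alpha_i))$. There are $O(i)$ indices $j$ with $\tau\le T$, and $c_i^3/\alpha_i$ grows like a power of $i$. By the Borel–Cantelli lemma, w.p. 1 and for every $T$,

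$$\sum_{i\le k<j}e_k=o(c_i+\tau)\quad\text{as }i\to\infty,\text{ uniformly for }\tau\le T .\tag{16}$$

In particular, single steps have length $o(c_i)$.

Suppose $u(\theta_k)>c_k/4$ for $i\le k<j$, with $i$ large and $\tau\le30$. During this run the coordinate $y$ stays away from $0$, so projection does not increase it. By the first consequence and (16), its change is at most $-\tau/10+o(c_i+\tau)$. Meanwhile $|x_j-x_i|\le C\tau+o(c_i)$. Since $\nabla\Lambda=O(\rho)$,

$$u(\theta_j)-u(\theta_i)\le-\tau/20+o(c_i).$$

As $|u|\le1$ on $H$, every late run ends within time $30$. A run that begins late begins with $u(\theta_i)\le c_i/4+o(c_i)$. It therefore lasts a time $O(c_i)$, during which $c_j/c_i\to1$ and $u(\theta_j)\le c_j/2$. The same argument applies to $-u$.

Hence all $|u_l^\pm(\theta_k)|\le c_k/2$ eventually, and the second consequence gives

$$x_{k+1}=\Pi_{[0,1]^m}\big(x_k+\alpha_k(\varepsilon X(x_k)+O(c_k))+e_{k,x}\big).$$

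The Skorokhod reflection map of an interval is Lipschitz in the supremum norm [9]. Applying it in each coordinate, we obtain the result from (16) and Gronwall's inequality, as in the usual ODE method [10]. □

For example, take $m=1$, $X\equiv1$, i.i.d. Gaussian noise, and the classical exponents $\beta=1$, $\gamma=1/6$. Then $x_k\to1$ w.p. 1, so $\liminf f(\theta_k)\ge\rho^3$. Evaluating $f$ at $x=0$, $u^\pm=0$ gives $f^*\le\varepsilon^2/(2\rho^3)<\rho^3$. All hypotheses of [6, Prop. 2] hold in this example, so that result needs an additional assumption.

## VI. Conclusion

Under A.1)–A.2), in any fixed dimension $r\ge2$, SPSA minimizes Lipschitz convex functions on a cube at the rate $n^{-1/5}$. This is the best worst-case rate obtainable with deterministic gains, nonincreasing widths, and deterministic convex averaging. The gains must be tuned differently from the smooth case, since the observation noise is what controls the bias.

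We have not determined the dependence of the constants on $r$, and the lower bound does not cover adaptive gains or nonmonotone widths. Exact measurements and common random numbers fall outside A.2). The proof of Proposition 1 also uses the fact that the faces of $H$ are parallel to the axes, so general convex constraints require a new argument.

## Appendix
## Proof of Lemma 3

Fix $\ell\in[w^2,c]$, and put

$$q=p_\ell+w,\qquad u=a\log q+\frac{f-f^*}w,\qquad\mathcal I=\int_H|\nabla u|^2q .$$

For constant $a$, $\mathcal I$ is a multiple of the Fisher information of $q$ relative to the density proportional to $e^{-f/(aw)}$. Since $w\le q\lesssim\ell^{-r}\le w^{-2r}$, we have $|\log q|\lesssim\log(1/w)$. Hence $|u|\lesssim1/w$ and $|\nabla p_\ell|\lesssim q(|\nabla u|+1/w)$. By (10), B.2), and the boundedness of $\Omega$,

$$\int_H\Omega|\nabla p_\ell|\lesssim\sqrt{\kappa\mathcal I}+\kappa/w .$$

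It therefore suffices to prove $w\sqrt{\mathcal I}\lesssim\eta_\ell$.

Let $\tilde u=u\circ\mathcal R$, and define

$$\chi(\theta)=E\tilde u(\theta+\ell Z),\qquad Q(\theta)^2=E|\nabla\tilde u(\theta+\ell Z)|^2 .$$

Then $\int Q^2d\mu\lesssim\mathcal I$ and $|\chi|\lesssim1/w$. By symmetry, $\partial_i\chi=0$ where the $i$th coordinate is $0$ or $1$. A shift of the Gaussian variable gives

$$\nabla\chi(\theta+\xi)=E\big[\nabla\tilde u(\theta+\ell Z)\,e^{Z\cdot\xi/\ell-|\xi|^2/(2\ell^2)}\big].$$

Differentiating in $\xi$ and applying the Cauchy–Schwarz inequality, we obtain

$$|\nabla^j\chi(\theta+\xi)|\lesssim Q(\theta)\,\ell^{1-j}e^{|\xi|^2/\ell^2},\qquad j=1,2,3 .\tag{17}$$

Since $s/\ell\le\kappa$ is small, (5) and A.2) give $E_k[|\zeta_k|^3e^{2|\zeta_k|^2/\ell^2}]\lesssim s^3$. Taylor's formula, (5), and (17) now yield

$$\begin{aligned}E_k\chi(\theta_k+\zeta_k)-\chi(\theta_k)={}&\alpha\big(wa\operatorname{tr}\nabla^2\chi-g\cdot\nabla\chi\big)(\theta_k)\\&+O\Big(\alpha Q(\theta_k)\Big[\frac{wc}\ell+\frac{ws}{\ell^2}\Big]\Big).\end{aligned}$$

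The bracket is at most $\eta_\ell$, because $wc/\ell\le\kappa$ and $ws=c^2w/\kappa$.

We next account for the projection. We have $\nabla\chi(\theta_{k+1})\cdot\nu_k=0$ and $|\nu_k|\le|\zeta_k|$. The segment from $\theta_{k+1}$ to $\theta_k+\zeta_k$ lies in $B(\theta_k,|\zeta_k|)$. Thus (17) and the Cauchy–Schwarz inequality give

$$E_k|\chi(\theta_{k+1})-\chi(\theta_k+\zeta_k)|\lesssim\frac{Q(\theta_k)}\ell E_k\big[|\nu_k|^2e^{|\zeta_k|^2/\ell^2}\big]\lesssim\frac{Q(\theta_k)}\ell\big(s^3E_k|\nu_k|\big)^{1/2}.$$

By (7), the expectation of the last expression, averaged over $k<n$, is at most

$$C\ell^{-1}\sqrt{\alpha s^3\mathcal I}=C\alpha\,\ell^{-1}\sqrt{ws\,\mathcal I}\le C\alpha\eta_\ell\sqrt{\mathcal I}.$$

Summing the increments of $E\chi(\theta_k)$ and dividing by $T$, we get

$$\int\big(g\cdot\nabla\chi-wa\operatorname{tr}\nabla^2\chi\big)d\mu\le C\Big(\frac1{wT}+\eta_\ell\sqrt{\mathcal I}\Big).\tag{18}$$

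We now identify the two terms on the left. Applying (9) with $u$ held fixed gives

$$-\int a\operatorname{tr}\nabla^2\chi\,d\mu=\int_H\nabla u\cdot\nabla p_\ell .\tag{19}$$

For the other term, let $Y=\mathcal R(\theta+\ell Z)$. Almost surely,

$$\Big|g(\theta)\cdot\nabla\tilde u(\theta+\ell Z)-\frac{a(\theta)}{a(Y)}\nabla f(Y)\cdot\nabla u(Y)\Big|\lesssim|\nabla u(Y)|\big(\omega_{c(d_0+|Z|)}(\theta)+c|Z|\big).$$

If $\theta+\ell Z\in H$, this follows from Lemma 1 and the Lipschitz property of $a$. Otherwise, the indicator in (4) equals one, and both terms on the left are $O(|\nabla u(Y)|)$. Using (10), $\omega_h^2\le3\omega_h$, and the Cauchy–Schwarz inequality, we conclude that

$$\int g\cdot\nabla\chi\,d\mu=\int_H\frac{p_\ell}a\nabla f\cdot\nabla u+O(\sqrt{\kappa\mathcal I}).\tag{20}$$

The definition of $u$ gives

$$w\nabla p_\ell+\frac{p_\ell}a\nabla f=\frac{wq}a\nabla u-\frac{wq\log q}a\nabla a-\frac wa\nabla f .$$

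Take the inner product with $\nabla u$ and integrate over $H$. The first term on the right contributes at least $w\mathcal I/C$. The second contributes $O(w\log(1/w)\sqrt{\mathcal I})$, and the third contributes $O(\sqrt{w\mathcal I})$, since $q\ge w$. By B.2), both errors are $O(\sqrt{\kappa\mathcal I})$. Combining this with (18)–(20) gives

$$w\mathcal I\lesssim\frac1{wT}+\eta_\ell\sqrt{\mathcal I}.$$

Since $\eta_\ell\ge T^{-1/2}$, it follows that $w\sqrt{\mathcal I}\lesssim\eta_\ell$. □
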